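\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{mathtools}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cr}{\mathcal{C}_\rho}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\KKT}{\Theta_{\mathrm{KKT}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Safe Multi-Constraint Extremum Seeking for\\ Unknown Stabilizable and Detectable Plants
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extremum seeking for a general dynamic plant presupposes that the plant is stable or that a stabilizing feedback is known. We replace this hypothesis by stabilizability and detectability of the linearizations on a compact set of equilibria, for problems with multiple unknown inequality and equality constraints that satisfy a constraint qualification there. The nonlinear plant may be unstable, of unknown or infinite order, and without a steady-state map. A single sampled output feedback learns local stabilizers from pulse responses and takes safe gradient steps along the equilibria. Suppose the dither amplitude is sufficiently small, and that the disturbances and the initial distance to these equilibria are at most its square. Then inequalities which initially hold with a small margin are never violated, even before a stabilizer has been learned, and equalities are practically maintained. With a suitably vanishing amplitude the plant converges exactly to the set of KKT points. In a 2D example the plant is led through a fold to an unstable optimum.
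\end{abstract}

\section{Introduction}
The best operating point of a plant need not be one at which the plant is stable. If the dynamics, the cost and the operating limits are all unknown, a controller then has three tasks. It must stabilize the plant, it must search for the optimum, and it must respect the limits while it learns to do both. This paper shows that one extremum seeking (ES) scheme can do all three, starting near an equilibrium, for nonlinear plants with stabilizable and detectable linearizations and regular constraints.

Our starting point is the Generalized Multi-Constraint ES (GMC-ES) algorithm of Williams, Cort\'es and Scheinker \cite{gmces}. It inserts dither-based Jacobian estimates into the quadratic program (QP) of the safe gradient flow \cite{allibhoy}, with the aim of practical convergence and practical constraint satisfaction for static maps. The usual passage from static maps to dynamic plants \cite{krstic,tan} requires a known inner loop which makes the plant settle to a unique steady state for each parameter value. For an unstable plant, designing that loop calls for the knowledge that ES was meant to do without.

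GMC-ES suggests another route, because it admits unknown \emph{equality} constraints. The equilibrium equations of a plant are constraints of this kind. The rank condition which the QP requires of them follows from stabilizability, so it can hold at unstable equilibria and at folds. The difficulty is that these equations are not measured, and that an unstable plant moves away from their solution set as soon as it is dithered. We show that the dither itself yields a stabilizer before the plant has moved far.

\textbf{Contributions:}
We give an ES scheme that needs no model, no bound on the plant order, no control direction and no initial stabilizer. Each cycle solves two linear least-squares problems and one QP, and its only small parameter is the amplitude $a$. We assume stabilizability, detectability and the Mangasarian--Fromovitz constraint qualification (MFCQ) for the QP on a compact set of equilibria. The amplitude must be below a plant-dependent threshold, and the disturbances and the initial distance to that set must be at most $a^2$. Our main result, Theorem~\ref{thm:main}, then gives:
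\begin{enumerate}
\item exact satisfaction, at every instant, of each inequality that starts with margin $\sqrt a$, and practical maintenance of the other constraints;
\item exact convergence to the set of Karush--Kuhn--Tucker (KKT) points when $a$, and with it the disturbance bound, vanishes at a suitable rate;
\item practical asymptotic stability of the optimum for constant $a$, when the KKT point is unique.
\end{enumerate}
For ordinary differential equations sampled fast enough, the conclusions also hold between samples (Theorem~\ref{thm:ct}). In finite dimensions the assumption on the dynamics says precisely that each of the equilibria can be held with error $o(\sqrt\varepsilon)$, against disturbances of size $\varepsilon$, by a controller that \emph{knows} the plant (Theorem~\ref{thm:hold}).

\textbf{Literature (ES, feedback optimization, data-driven control):}
Safety filters were combined with ES for static maps in \cite{safees,gmces}. General results for dynamic plants, whether by averaging \cite{krstic,tan}, by sampled-data optimization \cite{teel,hazeleger}, or by model-free feedback optimization \cite{he}, assume a stable or prestabilized plant. The work \cite{delim} enforces state constraints at all times with a safe gradient flow. It assumes a known, globally exponentially stable plant and leaves the model-free case open. Unstable plants have been treated by ES under special structure, such as a cost that serves as a control Lyapunov function \cite{scheinker}, a cost of relative degree one \cite{guay}, or control-affine dynamics with a scalar input \cite{twochannel}. Such designs can be nonlocal in the plant state, whereas ours must start near an equilibrium.

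The closest result known to us is the data-driven predictive controller of \cite{berberich}, which also moves an unknown nonlinear plant along its equilibria using local linear information. It practically minimizes a known tracking cost under input constraints. It assumes an order bound, controllability, observability, the absence of folds, and persistent excitation in closed loop. None of these five conditions is needed here, and the cost and constraints are unknown. Following unstable branches through folds by feedback is the idea of control-based continuation \cite{sieber}, which was combined with ES for a chemostat in \cite{rapaport}.

Several ingredients are borrowed. Identification by pulses of rapidly increasing size is used for linear systems with measured state in \cite{chen}. The coprime factors of Section~\ref{sec:prelim} are those of \cite{nett}, and decay estimates for finite-horizon optimal control under detectability are familiar from predictive control \cite{grimm}. The penalty Lyapunov function is that of \cite{allibhoy,gmces}.

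\section{Preliminaries on Stabilizable Plants}\label{sec:prelim}
Let $\mathcal X$ be a real Banach space, for instance $\R^{n_x}$. Write $\theta=(x,u)\in\mathcal X\times\R^n$ and $\|\theta\|=\|x\|+\|u\|$. The plant is
\begin{equation}\label{eqn:plant}
x_{k+1}=F(\theta_k)+d^x_k,\qquad y_k=\psi(\theta_k)+d^y_k ,
\end{equation}
with disturbances $d^x,d^y$. The output map $\psi=(f,g,h,w)$ takes values in $\R^p$. It consists of the cost $f$, the $m$ inequality constraints $g$, the $l$ equality constraints $h$, and any further measurements $w$, which may be absent. The maps $F$ and $\psi$ are defined on an open set, on which they have locally Lipschitz derivatives $F'$ and $\psi'$. The controller knows $n,m,l,p$ and the initial input $u_0$, and it computes $u_k$ from $y_0,\dots,y_{k-1}$. It does not know $\mathcal X$, $F$ or $\psi$. Static maps are the case $\mathcal X=\{0\}$.

Let $\Eq=\{\theta: F(\theta)=x\}$ be the set of equilibria, and let
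\begin{equation*}
\Cr=\{\theta\in\Eq : g_i(\theta)\le\rho,\ |h_i(\theta)|\le\rho \text{ for all } i\}.
\end{equation*}
At an equilibrium $\theta$ we write $F'(\theta)=[A\ \ B]$ and $\psi'(\theta)=[C\ \ D]$, so that the linearization is
\begin{equation}\label{eqn:lin}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k .
\end{equation}
We fix $\rho>0$ throughout.

\begin{assumption}[Compactness]\label{as:compact}
The set $\Cr$ is nonempty and compact.
\end{assumption}

\begin{assumption}[Stabilizability and detectability]\label{as:stab}
At each $\theta\in\Cr$ there are bounded operators $K_0$ and $E$ such that $A+BK_0$ and $A+EC$ have spectral radius less than one.
\end{assumption}

The letter $c$ denotes positive constants which may change from line to line. These constants, those implied by $O(\cdot)$, and the thresholds implied by ``for small $a$'' depend only on the plant, on $\rho$, and on the design constant $\alpha$ introduced later. In particular they are uniform over $\Cr$. By compactness, $F,\psi,F',\psi'$ are bounded and Lipschitz, with uniform constants, on balls of a fixed radius centered in $\Cr$.

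For sequences indexed by $k\ge0$ let $(X*Y)_k=\sum_{i=0}^kX_iY_{k-i}$ and $\delta=(I,0,0,\dots)$. Finite sequences are padded with zeros. For matrix sequences, $\|X\|_2^2$ is the sum of the squares of all entries. The pulse response of \eqref{eqn:lin} is $H_0=D$, $H_k=CA^{k-1}B$. For $L\ge1$ let $\mathcal Z_L(H)$ be the sequence of least norm $\|\cdot\|_2$ among those of the form
\begin{equation}\label{eqn:LS1}
\begin{bmatrix}U_k\\ (H*U)_k\end{bmatrix},\quad 0\le k<L,\qquad U_k\in\R^{n\times n},\ U_0=I .
\end{equation}
This least-squares problem involves only $H_0,\dots,H_{L-1}$. The next result shows that its solution approximates a stable closed-loop response, even when $H_k$ grows exponentially.

\begin{proposition}[Stable response from finite data]\label{prop:lq}
Under Assumptions~\ref{as:compact} and \ref{as:stab} there is $\sigma\in(0,1)$ with the following property. At each $\theta\in\Cr$ there are operators $K,E$ of norm at most $c$ such that
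\begin{equation*}
\|(A+BK)^k\|+\|(A+EC)^k\|\le c\sigma^k ,
\end{equation*}
and $\|\mathcal Z_L(H)-Z\|_2\le c\sigma^L$ for all $L\ge1$, where
\begin{equation*}
Z_0=\begin{bmatrix}I\\D\end{bmatrix},\qquad
Z_k=\begin{bmatrix}K\\C+DK\end{bmatrix}(A+BK)^{k-1}B .
\end{equation*}
\end{proposition}
\begin{proof}
At a given point of $\Cr$, some powers of $A+BK_0$ and $A+EC$ have norm less than $1/2$. This persists nearby with the same $K_0,E$. By a finite cover we may take $K_0,E$ uniformly bounded and the exponential decay uniform.

Fix $x_0$ and a horizon $0\le M\le\infty$. The square-summable sequences $z=(u_k,y_k)_{k<M}$ that \eqref{eqn:lin} generates from $x_0$ form a translate of a closed subspace of $\ell^2$ which does not depend on $x_0$. The feedback $K_0$ gives an element that is linear in $x_0$ and has norm at most $c\|x_0\|$. Hence the element of least norm, which we call optimal, has the same two properties. Tails of optimal sequences are optimal. Every trajectory satisfies
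\begin{equation}\label{eqn:obs}
x_{k+1}=(A+EC)x_k+(B+ED)u_k-Ey_k .
\end{equation}
Along an optimal one, Young's inequality therefore gives
\begin{equation*}
s_k\coloneqq\sum_{i=k}^{M}\|x_i\|^2\le c\|x_k\|^2+c\sum_{i=k}^{M-1}\|z_i\|^2\le c_1\|x_k\|^2 ,
\end{equation*}
with $c_1>1$ independent of $M$. Thus $s_{k+1}\le(1-1/c_1)s_k$, and $\|x_k\|\le c\sigma^k\|x_0\|$ for $k\le M$ and a uniform $\sigma<1$. For $M=\infty$ define $Kx_0$ as the optimal $u_0$. Then $u_k=Kx_k$ for all $k$, which proves the bound on $(A+BK)^k$.

Let $\ev_i$ be the $i$th unit vector. The column $Z\ev_i$ has least norm among all trajectories with $x_0=0$ and $u_0=\ev_i$. The column $z^L=\mathcal Z_L(H)\ev_i$ solves the same problem on $L$ steps. So $\|z^L\|_2\le\|Z\ev_i\|_2$, and the state of $z^L$ at time $L$ has norm at most $c\sigma^L$. Continuing $z^L$ with the feedback $K$ gives a trajectory $\tilde z$ with $\|\tilde z-z^L\|_2\le c\sigma^L$. By Pythagoras' theorem,
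\begin{equation*}
\|\tilde z-Z\ev_i\|_2^2=\|\tilde z\|_2^2-\|Z\ev_i\|_2^2\le c\sigma^{2L},
\end{equation*}
and the last claim follows.
\end{proof}

From now on $\sigma,K,E,Z$ are those of Proposition~\ref{prop:lq}. Define
\begin{align*}
W_0&=\begin{bmatrix}0\\I\end{bmatrix},& W_k&=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^{k-1}B,\\
Q_0&=[I\ \ 0],& Q_k&=-K(A+EC)^{k-1}[B+ED\ \ {-E}].
\end{align*}
The sequence $W$ is the pulse response from $v=u-Kx$ to $(x,u)$. We have $Z=\Pi W$, where $\Pi(x,u)=(u,Cx+Du)$. By \eqref{eqn:obs}, each trajectory with $x_0=0$ satisfies $Q*z=u-Kx$. This gives the B\'ezout identity
\begin{equation}\label{eqn:bezout}
Q*Z=\delta .
\end{equation}

An elementary argument shows that a designer who knows the plant also needs Assumption~\ref{as:stab}, in the following sense.

\begin{definition}
An equilibrium $\vartheta=(\bar x,\bar u)$ \emph{can be held} if there is a function $R(\varepsilon)=o(\sqrt\varepsilon)$ with the following property. For each small $\varepsilon>0$, some deterministic controller $u_k=\kappa_k(y_0,\dots,y_{k-1})$ achieves $\sup_k\|\theta_k-\vartheta\|\le R(\varepsilon)$ from $x_0=\bar x$, for all disturbances bounded by $\varepsilon$. The controller may depend on $F,\psi,\vartheta$ and $\varepsilon$.
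\end{definition}

\begin{theorem}[Holding an Equilibrium]\label{thm:hold}
Let $\dim\mathcal X<\infty$. An equilibrium can be held if and only if its linearization is stabilizable and detectable.
\end{theorem}
\begin{proof}
For sufficiency, a linear observer-based controller makes the equilibrium locally exponentially stable, which gives $R(\varepsilon)$ proportional to $\varepsilon$.

For necessity, take $\varepsilon$ so small that the Taylor remainders of $F$ and $\psi$ are at most $\varepsilon/2$ within distance $R(\varepsilon)$ of $\vartheta$. Since $\theta_k$ depends only on earlier disturbances, we can choose the disturbances recursively to cancel these remainders and to add any signals of size $\varepsilon/2$. So the controller keeps \eqref{eqn:lin} bounded under all disturbances of size $\varepsilon/2$.

If $(A,B)$ is not stabilizable, the Hautus test gives a complex row $\omega\neq0$ with $\omega A=s\omega$, $\omega B=0$ and $|s|\ge1$. Take a real $d$ with $\|d\|=\varepsilon/2$ and $\omega d\ne0$. One of the choices $d^x_k=\pm d$ gives $|\omega x_{k+1}|^2\ge|\omega x_k|^2+|\omega d|^2$, so the state can be made unbounded.

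If $(C,A)$ is not detectable, $\ker C$ contains a nonzero real $A$-invariant subspace on which all eigenvalues have modulus at least one. Disturbances in this subspace change neither $y$ nor $u$. They change the state by the solution of $\chi_{k+1}=A\chi_k+d^x_k$, which the same choice of signs makes unbounded. The disturbed and undisturbed trajectories cannot then both be bounded.
\end{proof}

\textbf{Organization:} Section~\ref{sec:steps} poses the optimization problem on $\Eq$ and proves convergence of inexact safe gradient steps along $\Eq$. Section~\ref{sec:es} presents the ES scheme and proves that each of its cycles makes the plant perform one such step. Section~\ref{sec:example} contains the example.

\section{Stability of Safe Gradient Steps}\label{sec:steps}
\subsection{Equilibria, Tangent Spaces, and Multipliers}
The problem to be solved is
\begin{equation}\label{eqn:nlp}
\begin{aligned}
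&\underset{\theta=(x,u)}{\text{minimize}} && f(\theta)\\
&\text{subject to} && F(\theta)-x=0,\quad g(\theta)\le0,\quad h(\theta)=0 .
\end{aligned}
\end{equation}
At $\theta\in\Cr$ the derivative $[A-I\ \ B]$ of the first constraint is onto, because $A+BK-I$ is invertible. We denote its kernel by $\Tan_\theta$. The operator $S_0=\sum_kW_k$ maps $v\in\R^n$ to
\begin{equation}\label{eqn:S0}
(x,\,Kx+v),\qquad x=(I-A-BK)^{-1}Bv .
\end{equation}
It is an isomorphism onto $\Tan_\theta$, with inverse $(x,u)\mapsto u-Kx$. Fix $c_S$ such that $\|S_0\|,\|S_0^{-1}\|\le c_S/2$ on $\Cr$. We do not require $I-A$ to be invertible, so $\Eq$ need not be a graph over $u$.

A feasible $\theta$ is a KKT point of \eqref{eqn:nlp} if there are $\lambda\in\R^m_{\ge0}$ and $\mu\in\R^l$ such that $\lambda^\top g(\theta)=0$ and $(f'+\lambda^\top g'+\mu^\top h')(\theta)$ vanishes on $\Tan_\theta$. The set of these points is $\KKT$. The following condition is the Slater form of \cite[Assumption 1]{gmces} for \eqref{eqn:nlp}, imposed only on $\Cr$.

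\begin{assumption}[MFCQ for the QP]\label{as:mfcq}
At each $\theta\in\Cr$, $h'(\theta)$ maps $\Tan_\theta$ onto $\R^l$, and some $\zeta\in\Tan_\theta$ satisfies $g'(\theta)\zeta<-g(\theta)$ and $h'(\theta)\zeta=-h(\theta)$.
\end{assumption}

Assumptions~\ref{as:compact}--\ref{as:mfcq} are in force in all remaining propositions.

\begin{proposition}[Geometry of the equilibria]\label{prop:geom}
There is $\gamma>0$ such that the following hold at every $\theta\in\Cr$.
\begin{enumerate}[i)]
\item For each $\zeta\in\Tan_\theta$ with $\|\zeta\|\le\gamma$ there is $\theta^+\in\Eq$ with $\|\theta^+-\theta-\zeta\|\le c\|\zeta\|^2$.
\item If $\theta_j\to\theta$ in $\Cr$, every $\zeta\in\Tan_\theta$ is a limit of vectors $\zeta_j\in\Tan_{\theta_j}$.
\item The restriction of $h'(\theta)$ to $\Tan_\theta$ has a right inverse of norm at most $c$. The vector in Assumption~\ref{as:mfcq} can be chosen with $\|\zeta\|\le c$ and $g'(\theta)\zeta\le-g(\theta)-\gamma\one$.
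\end{enumerate}
\end{proposition}
\begin{proof}
For i), let $\mathcal R$ be the first-order Taylor remainder of $F$ at $\theta$. The point $\theta+\zeta+(\chi,K\chi)$ is an equilibrium exactly when
\begin{equation*}
\chi=(I-A-BK)^{-1}\mathcal R\big(\zeta+(\chi,K\chi)\big).
\end{equation*}
For small $\zeta$ the right side is a contraction of the ball $\|\chi\|\le\|\zeta\|$, with values of norm at most $c\|\zeta\|^2$.

Now freeze $K$ at its value at $\theta$. It stabilizes the nearby linearizations, so \eqref{eqn:S0} parametrizes the nearby tangent spaces continuously. This gives ii). In this parametrization $h'$ is a continuous $l\times n$ matrix of full row rank, so it has a continuous right inverse near $\theta$. Correcting $\zeta$ with this inverse keeps the equalities exact and the inequalities uniformly strict on a neighborhood of $\theta$. A finite cover gives iii).
\end{proof}

Let $\vartheta\in\Cr$ and $a>0$. We call $(S,J,\eta)$ \emph{admissible data} at $\vartheta$ if $S:\R^n\to\Tan_\vartheta$ is an isomorphism, $J\in\R^{p\times n}$, $\eta\in\R^p$, and
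\begin{equation}\label{eqn:adm}
\begin{gathered}
\|S\|\le c_S,\qquad\|S^{-1}\|\le c_S,\\
\|J-\psi'(\vartheta)S\|\le a^{2/3},\qquad\|\eta-\psi(\vartheta)\|\le a^{2/3}.
\end{gathered}
\end{equation}
Let $G_f^\top,J_g,J_h$ be the rows of $J$ that belong to $f,g,h$, and let $\eta_g,\eta_h$ be the corresponding parts of $\eta$. For a fixed $\alpha>0$, consider the QP of \cite{gmces} with tightened inequalities:
\begin{equation}\label{eqn:qp}
\begin{aligned}
&\underset{\xi\in\R^n}{\text{minimize}} && \tfrac12\|\xi+G_f\|^2\\
&\text{subject to} && J_g\xi\le-\alpha(\eta_g+\sqrt a\,\one),\quad J_h\xi=-\alpha\eta_h .
\end{aligned}
\end{equation}
The operator $S$ does not appear in \eqref{eqn:qp}, so the controller need not know it. The solution $\xi$ has multipliers $\lambda\ge0$ and $\mu$ with
\begin{subequations}\label{eqn:kkt}
\begin{align}
\xi+G_f+J_g^\top\lambda+J_h^\top\mu&=0,\label{eqn:kkta}\\
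\lambda^\top\big(J_g\xi+\alpha(\eta_g+\sqrt a\,\one)\big)&=0.\label{eqn:kktb}
\end{align}
\end{subequations}

\begin{proposition}[Bounded solution and multipliers]\label{prop:mult}
For small $a$ and any admissible data, \eqref{eqn:qp} is feasible and $\|\xi\|+\|\lambda\|+\|\mu\|\le c$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:geom}iii and \eqref{eqn:adm}, $J_h$ has a right inverse of norm at most $c$. With $\zeta$ as in that statement, a correction of $\alpha S^{-1}\zeta$ by $O(a^{2/3})$ gives $\xi^\circ$ with $\|\xi^\circ\|\le c$, $J_h\xi^\circ=-\alpha\eta_h$ and
\begin{equation*}
J_g\xi^\circ+\alpha(\eta_g+\sqrt a\,\one)\le-\tfrac12\alpha\gamma\one .
\end{equation*}
So \eqref{eqn:qp} is feasible, and $\|\xi+G_f\|\le\|\xi^\circ+G_f\|\le c$. Multiplying \eqref{eqn:kkta} by $\xi-\xi^\circ$ and using \eqref{eqn:kktb} gives
\begin{equation*}
\tfrac12\alpha\gamma\textstyle\sum_i\lambda_i\le\lambda^\top J_g(\xi-\xi^\circ)=(\xi+G_f)^\top(\xi^\circ-\xi)\le c .
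\end{equation*}
Then \eqref{eqn:kkta} and the right inverse of $J_h$ bound $\mu$.
\end{proof}

Solutions of parametric QPs need not be Lipschitz under Slater's condition alone \cite{mestres}. We use only the bounds just proved, and no continuity of $\xi$ or $S$.

\subsection{The Penalty Function and Stability}
\begin{definition}\label{def:step}
A point $\vartheta^+\in\Eq$ is obtained from $\vartheta\in\Cr$ by a \emph{step of amplitude $a$} if
\begin{equation}\label{eqn:step}
\|\vartheta^+-\vartheta-aS\xi\|\le a^{5/3},
\end{equation}
where $\xi$ solves \eqref{eqn:qp} for some admissible data $(S,J,\eta)$ at $\vartheta$.
\end{definition}

For small $a$ a step exists from every $\vartheta\in\Cr$: take $S=S_0$ with exact data and apply Proposition~\ref{prop:geom}i. Fix $\epsilon>0$ such that $1/\epsilon$ exceeds the bound in Proposition~\ref{prop:mult}, and let
\begin{equation*}
V_\epsilon=f+\frac1\epsilon\sum_{i=1}^m\max\{g_i,0\}+\frac1\epsilon\sum_{i=1}^l|h_i| .
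\end{equation*}

\begin{proposition}[Invariance and descent]\label{prop:descent}
For small $a$, every step satisfies $\vartheta^+\in\Cr$, $\|\vartheta^+-\vartheta\|\le ca$, and
\begin{subequations}
\begin{align}
g_i(\vartheta^+)&\le(1-\alpha a)g_i(\vartheta)-\tfrac12\alpha a^{3/2},\label{eqn:gstep}\\
|h_i(\vartheta^+)|&\le(1-\alpha a)|h_i(\vartheta)|+\tfrac12\alpha a^{3/2},\label{eqn:hstep}\\
V_\epsilon(\vartheta^+)&\le V_\epsilon(\vartheta)-a\|\xi\|^2+ca^{3/2}.\label{eqn:Vstep}
\end{align}
\end{subequations}
Moreover, for each $\nu>0$ there are $\kappa_\nu,a_\nu>0$ such that $a\le a_\nu$ and $\dist(\vartheta,\KKT)\ge\nu$ imply
\begin{equation}\label{eqn:strict}
V_\epsilon(\vartheta^+)\le V_\epsilon(\vartheta)-\kappa_\nu a .
\end{equation}
\end{proposition}
\begin{proof}
Proposition~\ref{prop:mult} and \eqref{eqn:step} give $\|\vartheta^+-\vartheta\|\le ca$. With \eqref{eqn:adm} and Taylor's theorem they give
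\begin{equation*}
\psi(\vartheta^+)=\psi(\vartheta)+aJ\xi+O(a^{5/3}).
\end{equation*}
Since $a^{5/3}=o(a^{3/2})$, the constraints of \eqref{eqn:qp} yield \eqref{eqn:gstep} and \eqref{eqn:hstep}. These imply $\vartheta^+\in\Cr$ once $\alpha a<1$ and $\sqrt a\le\rho$. By \eqref{eqn:kkt},
\begin{align*}
G_f^\top\xi&=-\|\xi\|^2+\alpha\lambda^\top(\eta_g+\sqrt a\,\one)+\alpha\mu^\top\eta_h\\
&\le-\|\xi\|^2+\alpha(V_\epsilon-f)(\vartheta)+c\sqrt a .
\end{align*}
By \eqref{eqn:gstep} and \eqref{eqn:hstep},
\begin{equation*}
(V_\epsilon-f)(\vartheta^+)\le(1-\alpha a)(V_\epsilon-f)(\vartheta)+ca^{3/2}.
\end{equation*}
Adding the change in $f$ proves \eqref{eqn:Vstep}.

For \eqref{eqn:strict} it suffices to bound $\|\xi\|$ away from zero. If this were impossible, there would be a sequence of steps with $\dist(\vartheta,\KKT)\ge\nu$, $a\to0$ and $\xi\to0$. Along a subsequence, $(\vartheta,\lambda,\mu)\to(\theta^\circ,\lambda^\circ,\mu^\circ)$. In the limit, the constraints of \eqref{eqn:qp} show that $\theta^\circ$ is feasible, and \eqref{eqn:kktb} gives $\lambda^{\circ\top}g(\theta^\circ)=0$. By \eqref{eqn:kkta}, $(f'+\lambda^\top g'+\mu^\top h')(\vartheta)S\to0$. As $S^{-1}$ is bounded, Proposition~\ref{prop:geom}ii shows that $(f'+\lambda^{\circ\top}g'+\mu^{\circ\top}h')(\theta^\circ)$ vanishes on $\Tan_{\theta^\circ}$. Thus $\theta^\circ\in\KKT$, a contradiction.
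\end{proof}

\begin{theorem}[Convergence of Steps]\label{thm:steps}
Let Assumptions~\ref{as:compact}--\ref{as:mfcq} hold. Let $\vartheta_0\in\Cr$, and let $\vartheta_{j+1}$ be obtained from $\vartheta_j$ by a step of amplitude $a_j$, where $\sup_ja_j$ is sufficiently small.
\begin{enumerate}[i)]
\item If $\sum_ja_j=\infty$ and $\sum_ja_j^{3/2}<\infty$, then $\dist(\vartheta_j,\KKT)\to0$. If in addition $\KKT$ is finite, $\vartheta_j$ converges.
\item If $\KKT=\{\theta^*\}$, then $\theta^*$ is the solution of \eqref{eqn:nlp}. For each $\nu>0$ there are $\nu',\tau,\bar a>0$ such that $a_j\equiv a\le\bar a$ implies $\|\vartheta_j-\theta^*\|\le\nu$ for $j\ge\tau/a$, and for all $j$ if $\|\vartheta_0-\theta^*\|\le\nu'$.
\end{enumerate}
\end{theorem}
\begin{proof}
For i), fix $\nu>0$ and call $j$ far if $\dist(\vartheta_j,\KKT)\ge\nu$. The function $V_\epsilon$ is bounded on $\Cr$, and its increases are summable by \eqref{eqn:Vstep}. So \eqref{eqn:strict} shows that the sum of $a_j$ over the far indices is finite. Hence infinitely many indices are not far. Since $\|\vartheta_{j+1}-\vartheta_j\|\le ca_j$, the distance travelled between consecutive ones tends to zero. Thus $\limsup_j\dist(\vartheta_j,\KKT)\le\nu$ for every $\nu$. A sequence whose increments vanish and which approaches a finite set converges.

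For ii), no point other than $\theta^*$ can minimize $V_\epsilon$ on $\Cr$, because a small step from it decreases $V_\epsilon$. So $\theta^*$ is the unique minimizer. It solves \eqref{eqn:nlp}, since $V_\epsilon=f$ on the feasible set. By compactness there is $\beta>0$ such that
\begin{equation*}
\Omega=\{\theta\in\Cr:V_\epsilon(\theta)\le V_\epsilon(\theta^*)+2\beta\}
\end{equation*}
lies within $\nu$ of $\theta^*$. Choose $\nu'$ such that $V_\epsilon\le V_\epsilon(\theta^*)+\beta$ within $\nu'$ of $\theta^*$, and choose $\bar a\le a_{\nu'}$ with $c\bar a^{3/2}\le\beta$. A step from within $\nu'$ of $\theta^*$ ends in $\Omega$ by \eqref{eqn:Vstep}. Every other step decreases $V_\epsilon$ by at least $\kappa_{\nu'}a$. So $\Omega$ is invariant, and $\vartheta_j\in\Omega$ for $j\ge\tau/a$ with $\tau=(\max_{\Cr}V_\epsilon-V_\epsilon(\theta^*)+1)/\kappa_{\nu'}$.
\end{proof}

\section{Extremum Seeking}\label{sec:es}
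\subsection{Design}
The scheme runs in cycles. For a cycle of amplitude $a\in(0,1)$ put
\begin{equation}\label{eqn:params}
\begin{gathered}
L=\big\lceil(\ln\tfrac1a)^{1/3}\big\rceil,\qquad T=\big\lceil2L\ln\tfrac1a\big\rceil,\\
b_i=a\,e^{-(n+1-i)L^2},\quad i=0,\dots,n .
\end{gathered}
\end{equation}
Count time from the start of the cycle. At $k=0$ record the input $u^\circ=u_0$ and the measurement $\eta=y_0$. The cycle determines the next $N=nL+(n+1)T$ inputs in four phases.

\emph{1) Probing.} For $1\le k\le nL$ apply $u_k=u^\circ$, except at the times $k_i=(i-1)L+1$, $i=1,\dots,n$, when $u_{k_i}=u^\circ+b_i\ev_i$. Estimate the pulse response by
\begin{equation}\label{eqn:Hhat}
\hat H_k\ev_i=(y_{k_i+k}-\eta)/b_i,\qquad 0\le k<L .
\end{equation}

\emph{2) Synthesis.} Compute $\hat Z=\mathcal Z_L(\hat H)$. Then compute the sequence $\hat Q_0,\dots,\hat Q_{L-1}\in\R^{n\times(n+p)}$ with $\hat Q_0=[I\ \ 0]$ that minimizes
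\begin{equation}\label{eqn:LS2}
\|\hat Q*\hat Z-\delta\|_2^2+L^{-2}\|\hat Q\|_2^2 .
\end{equation}
Index the remaining $(n+1)T$ instants by $t=k-nL-1\ge0$, and apply the feedback
\begin{equation}\label{eqn:fb}
u_t=u^\circ+r_t-\sum_{s=1}^{t}\hat Q_sz_{t-s},\qquad z_t=\begin{bmatrix}u_t-u^\circ\\y_t-\eta\end{bmatrix}.
\end{equation}
Equivalently, $\hat Q*z=r$. The reference $r$ is constant on each of $n+1$ consecutive blocks of $T$ instants.

\emph{3) Dithering.} On block $i\le n$ use $r_t=a\ev_i$. With $y^{(i)}$ the last measurement of that block, set
\begin{equation}\label{eqn:J}
J\ev_i=(y^{(i)}-\eta)/a .
\end{equation}

\emph{4) Stepping.} Solve \eqref{eqn:qp} for $\xi$, taking $\xi=0$ if it is infeasible. On the last block use $r_t=a\xi$.

The instant $k=N$ is counted as the first instant of the next cycle. Cycle $j\ge0$ has amplitude $a_j$, where
\begin{equation}\label{eqn:sched}
a_j/2\le a_{j+1}\le a_j .
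\end{equation}

Each pulse is much larger than the accumulated response to the earlier ones, so the plant appears to be at rest when it arrives. All pulses are so small that the instability cannot amplify them beyond $a$ before the loop is closed. The closed-loop transients are in turn much smaller than the margin $\sqrt a$ in \eqref{eqn:qp}.

\textbf{Naming Conventions:} the symbols $f,g,h,\alpha,a,G_f,J_g,J_h,\eta$ and $V_\epsilon$ have the roles they have in \cite{gmces}. Our $\theta$ also contains the plant state. The multipliers are called $\lambda,\mu$ because $u$ is the input. There is no separate adaptation gain, since $a$ also sets the step size.

\subsection{Analysis}
We first study one cycle, under the hypothesis
\begin{equation}\label{eqn:hyp}
\vartheta\in\Cr,\quad\|\theta_0-\vartheta\|\le a^{7/4},\quad\|d^x_k\|,\|d^y_k\|\le a^2
\end{equation}
for $0\le k<N$. All linear objects refer to $\vartheta=(\bar x,\bar u)$, and we write $\tilde\theta=(\tilde x,\tilde u)=\theta-\vartheta$. As $a\to0$ we have $L\to\infty$, while $e^{cL^2}a^s\to0$ for all fixed $c,s>0$.

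We use the norm
\begin{equation*}
\|X\|_*=\textstyle\sum_k(1+1/L)^k\|X_k\| ,
\end{equation*}
which is submultiplicative under convolution. Matrix sequences satisfy $\|X\|_2\le c\|X\|_*$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eqn:cs}
\|X\|_*\le c\sqrt L\,\|X\|_2\quad\text{if $X_k=0$ for $k\ge2L$.}
\end{equation}
For small $a$ we have $(1+1/L)\sigma\le\sigma^{1/2}$. Hence $W$, $Z$ and $Q$ have norm $\|\cdot\|_*$ at most $c$, and their parts with $k\ge L$ have norm at most $c\sigma^{L/2}$.

\begin{proposition}[Probing yields a stabilizer]\label{prop:probe}
For small $a$, \eqref{eqn:hyp} implies $\|\tilde\theta_k\|\le a$ for $k\le nL$, $\|\tilde x_{nL+1}\|\le a$, and
\begin{equation}\label{eqn:smallgain}
\|\hat Q\|_*\le c\sqrt L,\qquad\|\Delta\|_*\le\tfrac12,\qquad\Delta\coloneqq\hat Q*Z-\delta .
\end{equation}
\end{proposition}
\begin{proof}
For small $a$ we have $a^{7/4}\le b_0$, so $\|\tilde u_k\|\le2b_n$ during probing. As long as $\|\tilde\theta_k\|\le a$, we have $\|\tilde x_{k+1}\|\le c\|\tilde\theta_k\|+a^2$. By induction, the deviations in the statement are at most $e^{cL}b_n=ae^{cL-L^2}\le a$.

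The Taylor remainders are therefore $O(a^2)$, and the deviations obey \eqref{eqn:lin} with disturbances of that size. Apart from the response to the $i$th pulse, $y_{k_i+k}-\eta$ consists of the responses to the initial offset, the disturbances and the earlier pulses. Each of these has size at most $cb_{i-1}$ and is amplified by at most $e^{cL}$. Since $b_{i-1}/b_i=e^{-L^2}$,
\begin{equation*}
\|\hat H_k-H_k\|\le e^{cL-L^2},\qquad0\le k<L .
\end{equation*}

Stack $U_1,\dots,U_{L-1}$ into $\mathbf U$. Problem \eqref{eqn:LS1} minimizes a sum of squares $\|\mathbf U\|_2^2+\|\mathbf H\mathbf U+\mathbf h\|_2^2$, where $\mathbf H$ and $\mathbf h$ are assembled from the pulse response and have norm at most $e^{cL}$. The solution is $\mathbf U=-(I+\mathbf H^\top\mathbf H)^{-1}\mathbf H^\top\mathbf h$, and the inverse has norm at most one. Replacing $H$ by $\hat H$ thus changes $\mathcal Z_L$ by at most $e^{cL-L^2}\le\sigma^L$. Proposition~\ref{prop:lq}, \eqref{eqn:cs} and the bound on the tail of $Z$ give
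\begin{equation*}
\|\hat Z-Z\|_*\le c\sigma^{L/2}.
\end{equation*}

Let $Q^L$ be the truncation of $Q$ to $k<L$. By \eqref{eqn:bezout}, $\|Q^L*\hat Z-\delta\|_*\le c\sigma^{L/2}$. Using $Q^L$ as a competitor shows that the minimum of \eqref{eqn:LS2} is at most $cL^{-2}$. Hence $\|\hat Q\|_2\le c$ and $\|\hat Q*\hat Z-\delta\|_2\le c/L$. By \eqref{eqn:cs}, $\|\hat Q\|_*\le c\sqrt L$ and
\begin{align*}
\|\Delta\|_*&\le\|\hat Q*\hat Z-\delta\|_*+\|\hat Q\|_*\|Z-\hat Z\|_*\\
&\le cL^{-1/2}+c\sqrt L\,\sigma^{L/2},
\end{align*}
which is at most $1/2$ for small $a$.
\end{proof}

The estimate \eqref{eqn:smallgain} concerns the response $Z$ of the true linearization on the whole time axis, although no realization or order has been identified. It now allows us to treat the closed loop by a small-gain argument.

\begin{proposition}[A cycle performs a step]\label{prop:cycle}
For small $a$, \eqref{eqn:hyp} implies that the QP of the cycle is feasible and that $\|\theta_k-\vartheta\|\le L^2a$ for $0\le k\le N$. Moreover,
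\begin{equation*}
\|\theta_N-\vartheta^+\|\le(a/2)^{7/4}
\end{equation*}
for some $\vartheta^+$ obtained from $\vartheta$ by a step of amplitude $a$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:probe} covers $k\le nL$, so we use the closed-loop index $t$. In this index $\|\tilde x_0\|\le a$.

\emph{The closed loop.} Let $\tilde d^x,\tilde d^y$ be the disturbances plus the Taylor remainders at $\vartheta$, and let $v=\tilde u-K\tilde x$. Then $\tilde\theta=W*v+\varphi$, where
\begin{equation*}
\varphi_t=\begin{bmatrix}I\\K\end{bmatrix}\Big((A+BK)^t\tilde x_0+\sum_{s<t}(A+BK)^{t-1-s}\tilde d^x_s\Big).
\end{equation*}
Also $z=\Pi\tilde\theta+(0,\tilde d^y)-z^\circ$, where $z^\circ$ is the constant sequence with value $(u^\circ-\bar u,\eta-\psi(\vartheta))=O(a^{7/4})$. The feedback $\hat Q*z=r$ becomes
\begin{equation*}
(\delta+\Delta)*v=r+\hat Q*z^\circ-\hat Q*\big(\Pi\varphi+(0,\tilde d^y)\big).
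\end{equation*}
By \eqref{eqn:smallgain} and the Neumann series, $\delta+\Delta$ has a convolution inverse of norm $\|\cdot\|_*$ at most $2$. Let $P=W*(\delta+\Delta)^{-1}$, so that $\|P\|_*\le c$ and $\|P*\hat Q\|_*\le c\sqrt L$. Solving for $v$ gives
\begin{multline}\label{eqn:loop}
\big\|\tilde\theta_t-(P*r)_t-(P*\hat Q*z^\circ)_t\big\|\\
\le c\sqrt L\Big((1+\tfrac1L)^{-t}a+\max_{s<t}\big(\|\tilde d^x_s\|+\|\tilde d^y_s\|\big)\Big).
\end{multline}
The term $\tilde d^y_t$ is absent because $\hat Q_0(0,\tilde d^y_t)=0$.

Consider any initial interval on which $\|r_t\|\le La$. If $\|\tilde\theta_s\|\le L^2a$ for $s<t$, the maximum in \eqref{eqn:loop} is at most $cL^4a^2$. Then
\begin{equation*}
\|\tilde\theta_t\|\le cLa+cL^5a^2\le L^2a .
\end{equation*}
By induction this bound holds on the whole interval.

\emph{The ends of the blocks.} Define
\begin{equation*}
S=\sum_sP_s=S_0\Big(I+\sum_s\Delta_s\Big)^{-1},\qquad r^\circ=\sum_s\hat Q_sz^\circ .
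\end{equation*}
Then $S$ is an isomorphism onto $\Tan_\vartheta$ with $\|S\|,\|S^{-1}\|\le c_S$, and $\|r^\circ\|\le c\sqrt L\,a^{7/4}$. By \eqref{eqn:params}, $(1+1/L)^{-T}\le e^{-T/(2L)}\le a$. Consequently $\sum_{s\ge T}\|X_s\|\le a\|X\|_*$ for every sequence $X$. Let $t$ be the last instant of a block which lies in the interval above and has reference $\bar r$. Applying the tail bound to $P$ and $P*\hat Q$ in \eqref{eqn:loop} gives
\begin{equation}\label{eqn:plateau}
\|\tilde\theta_t-S(\bar r+r^\circ)\|\le cL^5a^2 .
\end{equation}

\emph{The step.} The first $n$ blocks have $\|r_t\|=a$. So \eqref{eqn:plateau} and \eqref{eqn:J} give
\begin{equation*}
\|J-\psi'(\vartheta)S\|\le c\sqrt L\,a^{3/4}+cL^5a\le a^{2/3}.
\end{equation*}
Hence $(S,J,\eta)$ is admissible. By Proposition~\ref{prop:mult} the QP is feasible and $\|\xi\|\le c\le L$. The estimates above therefore extend to the last block, where $\bar r=a\xi$.

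The vector $\zeta=S(a\xi+r^\circ)\in\Tan_\vartheta$ has norm $O(a)$. Proposition~\ref{prop:geom}i gives $\vartheta^+\in\Eq$ within $ca^2$ of $\vartheta+\zeta$. By \eqref{eqn:plateau}, the final point of the cycle is within $cL^5a^2\le(a/2)^{7/4}$ of $\vartheta^+$. Finally,
\begin{equation*}
\|\vartheta^+-\vartheta-aS\xi\|\le c\sqrt L\,a^{7/4}\le a^{5/3},
\end{equation*}
which is \eqref{eqn:step}.
\end{proof}

Thus each cycle restores the hypothesis \eqref{eqn:hyp} for the next one. Let $\pi_j=\prod_{i<j}(1-\alpha a_i)$.

\begin{theorem}[Stabilizing, Safe and Convergent]\label{thm:main}
Let Assumptions~\ref{as:compact}--\ref{as:mfcq} hold and let $\alpha>0$. There is $a^*>0$ with the following property. Suppose that $a_0\le a^*$, that \eqref{eqn:sched} holds, that $\dist(\theta_0,\Cr)\le a_0^2$, and that $\|d^x_k\|,\|d^y_k\|\le a_j^2$ during cycle $j$. Then the closed-loop solution exists for all time, every QP is feasible, and the following hold.
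\begin{enumerate}[i)]
\item At every instant $k$ of cycle $j$, and for all $i$,
\begin{align*}
\dist(\theta_k,\Cr)&\le a_j\ln(1/a_j),\\
g_i(\theta_k)&\le\pi_j\big(g_i(\theta_0)+\sqrt{a_0}\big)-\tfrac14\sqrt{a_j},\\
|h_i(\theta_k)|&\le\pi_j|h_i(\theta_0)|+\sqrt{a_0}.
\end{align*}
In particular, $g_i(\theta_0)\le-\sqrt{a_0}$ implies $g_i(\theta_k)<0$ for all $k\ge0$.
\item If $\sum_ja_j=\infty$ and $\sum_ja_j^{3/2}<\infty$, as for $a_j=a_0(1+j)^{-3/4}$, then $\dist(\theta_k,\KKT)\to0$. If in addition $\KKT$ is finite, $\theta_k$ converges to a KKT point.
\item Suppose $\KKT=\{\theta^*\}$. For each $\nu>0$ there are $\nu',\tau,\bar a>0$ such that, if $a_j=a\le\bar a$ for all $j\ge j_0$, then $\|\theta_k-\theta^*\|\le\nu$ in all cycles $j\ge j_0+\tau/a$. The same holds in all cycles $j\ge j_0$ if cycle $j_0$ starts within $\nu'$ of $\theta^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\vartheta_0\in\Cr$ be a point nearest to $\theta_0$. By Propositions~\ref{prop:cycle} and \ref{prop:descent}, \eqref{eqn:sched} and induction, there are points $\vartheta_j\in\Cr$ such that cycle $j$ satisfies \eqref{eqn:hyp} at $\vartheta_j$, and $\vartheta_{j+1}$ is obtained from $\vartheta_j$ by a step of amplitude $a_j$. During cycle $j$,
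\begin{equation}\label{eqn:shadow}
\|\theta_k-\vartheta_j\|\le c\,a_j\big(\ln(1/a_j)\big)^{2/3}.
\end{equation}
For small $a^*$ this gives the first bound in i). It also shows that each $g_i$ and $h_i$ differs by at most $\sqrt{a_j}/4$ between $\theta_k$ and $\vartheta_j$.

Since $a_{j+1}\le a_j$, \eqref{eqn:gstep} gives
\begin{equation*}
g_i(\vartheta_{j+1})+\tfrac12\sqrt{a_{j+1}}\le(1-\alpha a_j)\big(g_i(\vartheta_j)+\tfrac12\sqrt{a_j}\big).
\end{equation*}
Iterating this inequality and \eqref{eqn:hstep} yields
\begin{align*}
g_i(\vartheta_j)&\le\pi_j\big(g_i(\vartheta_0)+\tfrac12\sqrt{a_0}\big)-\tfrac12\sqrt{a_j},\\
|h_i(\vartheta_j)|&\le\pi_j|h_i(\vartheta_0)|+\tfrac12\sqrt{a_0}.
\end{align*}
Replacing $\vartheta_j$ by $\theta_k$ and $\vartheta_0$ by $\theta_0$ proves i).

Statement ii) follows from Theorem~\ref{thm:steps}i and \eqref{eqn:shadow}. For iii), apply Theorem~\ref{thm:steps}ii from cycle $j_0$ with $\nu/2$. Then halve $\nu'$, and decrease $\bar a$ until the right side of \eqref{eqn:shadow} is at most $\min\{\nu/2,\nu'\}$.
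\end{proof}

Next consider the continuous-time plant
\begin{equation}\label{eqn:ode}
\dot x=\phi(x,u)+d^x,\qquad y=\psi(x,u)+d^y,
\end{equation}
where $x\in\R^{n_x}$ with $n_x$ unknown, and $\phi,\psi$ have locally Lipschitz derivatives. Here $\Eq=\{\phi=0\}$ and $\Tan_\theta=\ker\phi'(\theta)$. The output is sampled with period $t_{\mathrm s}$, and the input is held between samples.

\begin{theorem}[Safety Between Samples]\label{thm:ct}
Let Assumptions~\ref{as:compact} and \ref{as:mfcq} hold for \eqref{eqn:ode}. Suppose its linearization at each point of $\Cr$ is stabilizable and detectable in the continuous-time sense. Then, for each sufficiently small $t_{\mathrm s}$, Theorem~\ref{thm:main} holds with the instants of cycle $j$ ranging over all real times in that cycle.
\end{theorem}
\begin{proof}
Restrict the domain to a small neighborhood of $\Cr$. For small $t_{\mathrm s}$, solutions from this neighborhood stay for one period in a compact set on which $\phi$ has a Lipschitz constant $\Lambda$. The undisturbed period map $F$ has a locally Lipschitz derivative, and Gr\"onwall's inequality gives
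\begin{equation*}
\|F(\theta)-x-t_{\mathrm s}\phi(\theta)\|\le t_{\mathrm s}(e^{\Lambda t_{\mathrm s}}-1)\|\phi(\theta)\| .
\end{equation*}
If $e^{\Lambda t_{\mathrm s}}<2$, the equilibria of $F$ are therefore the zeros of $\phi$. If also $t_{\mathrm s}\le1/2$, the sampled disturbance is at most $t_{\mathrm s}e^{\Lambda t_{\mathrm s}}a_j^2\le a_j^2$.

Let $\phi'(\theta)=[A_{\mathrm c}\ \ B_{\mathrm c}]$ at $\theta\in\Cr$, and let $\Gamma=\int_0^{t_{\mathrm s}}e^{sA_{\mathrm c}}ds$. Then $A=e^{t_{\mathrm s}A_{\mathrm c}}$ and $[A-I\ \ B]=\Gamma[A_{\mathrm c}\ \ B_{\mathrm c}]$. Take $t_{\mathrm s}\|A_{\mathrm c}\|<1$ on $\Cr$. Then $\Gamma$ is invertible, so sampling preserves $\Tan_\theta$, Assumption~\ref{as:mfcq} and $\KKT$. Moreover $A_{\mathrm c}=t_{\mathrm s}^{-1}\log A$ is a polynomial in $A$. Every left or right eigenvector of $A$ is thus one of $A_{\mathrm c}$ and of $\Gamma$, and the Hautus test gives Assumption~\ref{as:stab}.

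Theorem~\ref{thm:main} now applies to the sampled plant. By Gr\"onwall's inequality, \eqref{eqn:shadow} holds between samples with a larger $c$. The proof of i)--iii) uses nothing else about $\theta_k$.
\end{proof}

\emph{Comments on the scope:}
If the assumptions hold for every $\rho$, the results are semiglobal along $\Eq$. They are local transverse to $\Eq$, although by \eqref{eqn:sched} the admissible initial set need not shrink with the final accuracy $\nu$. Exact convergence requires vanishing disturbances, while statements i) and iii) allow persistent ones. Detectability fails for an unstable plant at any equilibrium where all measured outputs have zero derivative in $x$, and an additional measurement $w$ is then needed. Finally, $a^*$ depends on the unknown plant. The value given by the proof is extremely conservative, since \eqref{eqn:params} was chosen to leave a single small parameter and not for efficiency.

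\section{2D Example}\label{sec:example}
We take the cost and constraints of \cite[Section V]{gmces},
\begin{gather*}
f=(q_1+1)^2+(q_2-1)^2,\\
g_1=-q_2,\qquad g_2=-1+q_1^2+q_2 ,
\end{gather*}
and let $q$ be the position of the bistable mechanical system
\begin{equation*}
\ddot q_1+\dot q_1=2q_1-q_1^3+u_1,\qquad\ddot q_2+\dot q_2=q_1-q_2+u_2 .
\end{equation*}
Only $f,g_1,g_2$ are measured. Every $q\in\R^2$ is the position of exactly one equilibrium, with $u=(q_1^3-2q_1,\ q_2-q_1)$. This equilibrium is stable for $|q_1|>\sqrt{2/3}$ and unstable for $|q_1|<\sqrt{2/3}$, and $\Eq$ folds at $|q_1|=\sqrt{2/3}$.

\emph{Assumption satisfaction:} The set $\Cr$ is parametrized by $-\rho\le q_2\le1+\rho-q_1^2$, so it is compact for every $\rho$. Each coordinate has its own force input, so every linearization is controllable. The gradients of the outputs in $q$ are $2(q_1+1,q_2-1)$, $(0,-1)$ and $(2q_1,1)$. They span $\R^2$ because $q_1+1$ and $q_1$ cannot both vanish, so every linearization is observable. The constraints are convex in $q$ and strictly satisfied at $q^\circ=(0,1/2)$. The tangent vector $\zeta$ with position component $q^\circ-q$ therefore satisfies $g'\zeta\le g(q^\circ)-g(q)<-g(q)$, which is Assumption~\ref{as:mfcq}.

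\emph{Reaching $\theta^*$:} In the coordinates $q$, \eqref{eqn:nlp} is the convex program solved in \cite{gmces}. Its only KKT point has $q^*\approx(-0.58975,\,0.65219)$. Since $|q_1^*|<\sqrt{2/3}$, the optimum is unstable.

Start at rest at the stable equilibrium with $q=(0.9,0.1)$, where $g=(-0.1,-0.09)$. Lowering $q_1$ reduces the cost, and on this branch it requires lowering $u_1$. Once $u_1$ passes its value at the fold, the only remaining equilibrium has $q_1<-2\sqrt{2/3}$, which is infeasible. A search that relies on the plant settling by itself must therefore stop at the fold or violate a constraint.

Now apply the scheme of Section~\ref{sec:es} without disturbances, with $t_{\mathrm s}$ small, $a_0$ small and $a_j=a_0(1+j)^{-3/4}$. By Theorem~\ref{thm:ct}, $q(t)$ crosses the fold and converges to $q^*$, and $g_1(q(t))<0$ and $g_2(q(t))<0$ for all $t\ge0$.

\section{Conclusion}
Treating the equilibrium equations as unknown equality constraints allows constrained ES to dispense with a stable plant and with a known stabilizer. We assumed stabilizability, detectability and MFCQ on a compact set of equilibria, a start near that set, and a small amplitude that dominates the disturbances. Under these conditions one model-free output feedback never violates the inequalities that start with a margin, practically maintains the other constraints, and converges to the KKT set when the amplitude vanishes at a suitable rate. Realistic amplitude thresholds, and plants that lose detectability at the optimum, remain to be studied.

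\end{document}
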